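\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,square]{natbib}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\proj}{\mathcal{T}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\card}{\operatorname{card}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\mes}{\textsc{mes}}
\newcommand{\DNS}{\mathrm{DNS}}
\newcommand{\eps}{\varepsilon}

\title{\bf The Optimal Proportionality Degree in Participatory Budgeting with Unknown Satisfaction Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An approval ballot does not say whether the voter counts her funded projects, adds up their costs, or does something in between. We determine how much proportionality one outcome can guarantee for a whole family of such satisfaction functions, assumed additive and determined by project costs. For the standard family of DNS functions and costs $c_1<\dots<c_r$, we give a rule under which every cohesive group receives on average a $1/\kappa$ fraction of its entitlement, up to one project, where
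\[
\kappa=1+\sum_{j=2}^r\tanh\Bigl(\tfrac14\ln\tfrac{c_j}{c_{j-1}}\Bigr)\le 1+\tfrac14\ln\tfrac{c_r}{c_1}.
\]
For every set of costs, no rule guarantees a larger fraction, even up to any fixed number of projects. Local search comes within a factor $1+\eps$ in time polynomial in the input and $1/\eps$. We then treat every family of positive satisfaction functions. The optimal factor is the \emph{total sensitivity} of the family, and it is the same for the proportionality degree, for extended justified representation and for the core. This factor can be approached within $1+\eps$, up to $O(\frac r\eps\log\frac{2r}{\eps})$ projects of maximum value.
\end{abstract}

\section{Introduction}
In participatory budgeting (PB), residents vote on projects with different costs, and a rule decides which of them a fixed budget will fund. Proportionality asks that a group which agrees on a set $T$ of projects, and is large enough to pay for it, be about as well off as it would be with $T$. The \emph{proportionality degree} measures how close the average member of such a group comes to this target \citep{aziz2018,skowron2021}.

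\citet{fgk2026} brought this measure to PB. They showed that the Method of Equal Shares (\mes) and Phragm\'en's rule both have degree about $\frac12\cost(T)/\max_{t\in T}\cost(t)$, and conjectured that no rule does better. In their model, a voter's satisfaction is the number of funded projects that she approves. Much of the literature uses the total cost of those projects instead, and the choice changes outcomes substantially on real data \citep{flanigan2026}. The ballots do not reveal which measure is right, and different voters need not use the same one.

\citet{brill2023} therefore asked for outcomes that are proportional for many satisfaction functions at once. They introduced the family of \emph{DNS} functions, for which a more expensive project gives at least as much satisfaction, but no more per unit of cost. They obtained a simultaneous guarantee of PJR type, which concerns the union of a group's ballots. For guarantees to individual members, they proved an impossibility: extended justified representation (EJR) up to one project cannot always hold for both counting and cost. This leaves the quantitative question open. What proportionality degree can a rule guarantee when it does not know the satisfaction function?

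\subsection{Our Contribution}
We answer this question exactly, for additive satisfaction functions that depend on a project through its cost. Suppose that the costs lie in $C=\{c_1<\dots<c_r\}$, and let $R=c_r/c_1$.

\paragraph{An optimal rule for DNS functions.}
We introduce \emph{Layered PAV}, which adds up one PAV score for each cost threshold and subtracts a charge for the money spent. Its outcome gives every $T$-cohesive group average satisfaction at least
\[
\frac{\sigma(T)}{\kappa_C}-\max_{t\in T}\sigma(t),\qquad\text{where}\qquad
\kappa_C=1+\sum_{j=2}^r\frac{\sqrt{c_j}-\sqrt{c_{j-1}}}{\sqrt{c_j}+\sqrt{c_{j-1}}}\le1+\frac{\ln R}{4},
\]
for all DNS functions $\sigma$ simultaneously (Theorem~\ref{thm:lpav}). The guarantee extends to groups whose members use different DNS functions. Local search achieves the factor $(1+\eps)\kappa_C$ in time polynomial in the input and $1/\eps$. The factor $\kappa_C$ is optimal for \emph{every} cost set $C$ (Corollary~\ref{cor:opt}).

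With equal costs, the bound is the optimal degree $|T|-1$ of committee elections. If $R\le54$, then $\kappa_C<2$. In this range, one outcome gives more than half of the entitlement, up to one project, under all DNS functions, although one half was conjectured to be optimal for counting alone. If $R\le1000$, then $\kappa_C<2.73$. In contrast, the factor of Phragm\'en's rule and of both standard versions of \mes{} grows at least linearly in $R$ (Proposition~\ref{prop:rules}).

\paragraph{The optimal factor for every family.}
For an arbitrary family $\Sigma$ of positive satisfaction functions, we show that the optimal factor is
\begin{equation}\label{eq:kappa}
\kappa(\Sigma)=\sup_{y\in\mathbb R^r_{>0}}\ \sum_{j=1}^r\ \sup_{\sigma\in\Sigma}\ \frac{y_j\,\sigma(c_j)}{\sum_{k}y_k\,\sigma(c_k)}.
\end{equation}
No smaller factor can be guaranteed even for EJR, up to any fixed number of projects (Theorem~\ref{thm:hard}). Conversely, one outcome achieves the factor $(1+\eps)\kappa(\Sigma)$ for both the proportionality degree and the core (Theorem~\ref{thm:general}). Hence these three notions have the same optimal factor. The additive slack in Theorem~\ref{thm:general} is $O(\frac r\eps\log\frac{2r}\eps)$ projects of maximum value. It is independent of the numbers of voters and projects, but it grows with the number $r$ of distinct costs, unlike the slack of Layered PAV. Table~\ref{tab} evaluates~\eqref{eq:kappa} for several families.

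\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Family $\Sigma$ & Optimal factor $\kappa(\Sigma)$\\
\midrule
One known function & $1$\\
Counting and cost & $2\sqrt R/(\sqrt R+1)$\\
Powers $c^p$, $0\le p\le 1$ & at most $1+\frac12\sqrt{\ln R}$\\
DNS functions & $\kappa_C$\\
Nondecreasing functions & $r$\\
\bottomrule
\end{tabular}
\caption{The optimal factors, from Lemma~\ref{lem:dns} and Proposition~\ref{prop:values}.}\label{tab}
\end{table}

\subsection{Related Work}
In committee elections, Proportional Approval Voting (PAV) \citep{thiele1895} and its local search variant have the optimal degree $\ell-1$ \citep{aziz2018}. Our use of harmonic scores and local improvements follows that analysis. In PB, \citet{peters2021} showed that PAV is not proportional, and that \mes{} satisfies EJR up to one project for known additive utilities. \citet{los2022} studied Phragm\'en's rule in this setting. Satisfaction functions were introduced by \citet{talmon2019}. The closest work to ours is that of \citet{brill2023}, from whom we also take the idea of arguing about a group's cheapest unfunded project.

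There has been much recent progress for \emph{known} utilities. \citet{skowron2026a} obtained degree $(\alpha-u_{\max})/2$ for additive utilities, where $\alpha$ is the group's entitlement and $u_{\max}$ is the largest utility of a project. \citet{becker2026} proved that the core of approval-based committee elections is nonempty. \citet{skowron2026b} extended this to the core up to one project for additive PB. His objective subtracts the normalized cost of the outcome, and we use the same device. These rules take the utilities as input. We are not aware of an earlier determination of the optimal simultaneous factor for any family of two or more satisfaction functions.

Robustness to hidden utilities has been studied for a divisible budget and ranked ballots by \citet{ebadian2022}. The fractional step of Section~\ref{sec:general} is modeled on Lindahl equilibria with caps \citep{fain2016,kroer2025}, and uses project weights similar to those of \citet{goel2026}. Rounding a fractional solution and then compensating the unlucky voters is a technique of \citet{jiang2020} and \citet{munagala2022}.

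Both of our constants have appeared in other fields. The sum in~\eqref{eq:kappa} is the total sensitivity of \citet{langberg2010}, and is known in universal coding as a Shtarkov sum \citep{shtarkov1987}. The number $\kappa_C$ is the magnitude of the subset $\{\frac12\ln c:c\in C\}$ of the real line \citep{leinster2013}. We use no results from these theories.

\section{Preliminaries}
A \emph{PB instance} consists of a set $N$ of $n$ voters, a set $\proj$ of $m$ projects with positive costs, a budget $B>0$, and an approval set $A_i\subseteq\proj$ for each voter. We write $N_t$ for the set of voters who approve $t$. An outcome $W\subseteq\proj$ is \emph{feasible} if $\cost(W)\le B$, and we put $W_i=W\cap A_i$. The \emph{quota} of a set $T$ of projects is
\[
q(T)=n\cdot\cost(T)/B.
\]
Thus $W$ is feasible exactly when $q(W)\le n$.

Throughout, $C=\{c_1<\dots<c_r\}$ is a set of positive numbers containing all project costs, $R=c_r/c_1$, and $c_0=0$. For a single instance, $C$ can be the set of costs that occur in it.

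\begin{definition}[Cohesive Group \citep{peters2021}]
A nonempty group $V\subseteq N$ is \emph{$T$-cohesive} if $T\subseteq A_i$ for all $i\in V$ and $q(T)\le|V|$.
\end{definition}

A \emph{satisfaction function} is a map $\sigma:C\to\mathbb R_{>0}$. We write $\sigma(t)=\sigma(\cost(t))$, $\sigma(T)=\sum_{t\in T}\sigma(t)$, and $\bar\sigma=\max_{c\in C}\sigma(c)$. For $y\in\mathbb R^r$, we write $\sigma(y)=\sum_jy_j\sigma(c_j)$. The \emph{average satisfaction} of $V$ is $\avg^\sigma_W(V)=\frac1{|V|}\sum_{i\in V}\sigma(W_i)$.

\begin{definition}[DNS Function \citep{brill2023}]
A satisfaction function $\sigma$ is \emph{DNS} if $\sigma(c)$ is nondecreasing and $\sigma(c)/c$ is nonincreasing in $c$.
\end{definition}

Examples are $\card(c)=1$, $\cost(c)=c$, $\sqrt c$ and $\ln(1+c)$. Every DNS function satisfies
\begin{equation}\label{eq:dns}
\sigma(c')\ge\sigma(c)\cdot\min\{1,c'/c\}\qquad\text{for all }c,c'\in C.
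\end{equation}

We now define simultaneous guarantees, with a factor $\lambda$ and a slack of $\Delta$ projects.

\begin{definition}[Simultaneous Proportionality]
Let $\Sigma$ be a nonempty family of satisfaction functions, $\lambda>0$ and $\Delta\ge0$. With respect to $\Sigma$, an outcome $W$
\begin{itemize}
\item[-] has \emph{proportionality degree $(\lambda,\Delta)$} if $\avg_W^\sigma(V)+\Delta\bar\sigma\ge\sigma(T)/\lambda$ for every $\sigma\in\Sigma$ and every $T$-cohesive group $V$;
\item[-] satisfies \emph{$(\lambda,\Delta)$-EJR} if, for every $\sigma\in\Sigma$, every $T$-cohesive group contains a voter $i$ with $\sigma(W_i)+\Delta\bar\sigma\ge\sigma(T)/\lambda$;
\item[-] is in the \emph{$(\lambda,\Delta)$-core} if, for every nonempty $V$, every $T$ with $q(T)\le|V|$, and all choices of $\sigma_i\in\Sigma$, some $i\in V$ has $\sigma_i(W_i)+\Delta\bar\sigma_i\ge\sigma_i(T\cap A_i)/\lambda$.
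\end{itemize}
\end{definition}

The first and the third property each imply the second.

Finally, recall $\kappa(\Sigma)$ from~\eqref{eq:kappa}. To interpret it, view $y$ as a bundle with $y_j$ projects of cost $c_j$. Charge each project the largest share of the bundle's value that any function in $\Sigma$ attributes to it. Then $\kappa(\Sigma)$ is the supremum of the total charge. In particular, $1\le\kappa(\Sigma)\le r$.

\section{Proportionality Degree of Layered PAV}
Let $H(k)=1+\frac12+\dots+\frac1k$, with $H(0)=0$, and define
\[
\beta_j=\frac{\sqrt{c_j}-\sqrt{c_{j-1}}}{\sqrt{c_j}+\sqrt{c_{j-1}}},\qquad\kappa_C=\sum_{j=1}^r\beta_j .
\]
Then $\beta_1=1$, and $\beta_j=\tanh(\frac14\ln\frac{c_j}{c_{j-1}})$ for $j\ge2$. On $[0,\infty)$, the function $\tanh$ is subadditive and satisfies $\tanh x\le x$. Hence
\begin{equation}\label{eq:range}
\frac{2}{1+R^{-1/2}}=1+\tanh\frac{\ln R}4\ \le\ \kappa_C\ \le\ 1+\frac{\ln R}{4}.
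\end{equation}

\begin{tcolorbox}[standard jigsaw,opacityback=0]
\begin{definition}[Layered PAV]
Let $n_{ij}(W)$ be the number of projects in $W_i$ that cost at least $c_j$. The rule returns a set $W$ that maximizes
\[
\sum_{i\in N}\sum_{j=1}^r\beta_j\,H\bigl(n_{ij}(W)\bigr)\ -\ \kappa_C\cdot q(W)
\]
among all subsets of $\proj$.
\end{definition}
\end{tcolorbox}

The definition does not impose the budget constraint. Our first lemma shows that it holds automatically. We state the lemma for general weights, since we will use it again.

\begin{lemma}\label{lem:local}
Let $b_1=1$ and $b_2,\dots,b_r\in[0,1]$, let $b=\sum_jb_j$, and put $\Phi(W)=\sum_{i,j}b_jH(n_{ij}(W))-b\,q(W)$. For a project $t\notin W$ of cost $c_k$, let
\[
g_t(W)=\sum_{i\in N_t}\sum_{j\le k}\frac{b_j}{n_{ij}(W)+1}.
\]
\begin{enumerate}
\item[(a)] Every maximizer $W$ of $\Phi$ is feasible and satisfies $g_t(W)\le b\,q(t)$ for all $t\notin W$.
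\item[(b)] For rational data and $\eta>0$, a feasible $W$ with $g_t(W)\le(1+\eta)b\,q(t)$ for all $t\notin W$ can be found in time polynomial in the input and $1/\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Adding $t$ to $W$ changes $\Phi$ by $g_t(W)-b\,q(t)$. Suppose that no deletion from $W$ increases $\Phi$. Then
\[
b\,q(W)\le\sum_{w\in W}g_w(W\setminus\{w\})=\sum_{i\in N}\ \sum_{j:\,n_{ij}(W)>0}n_{ij}(W)\cdot\frac{b_j}{n_{ij}(W)}\le bn,
\]
so $W$ is feasible. This proves (a).

For (b), start from the empty set. As long as possible, either delete a project whose deletion increases $\Phi$, or add a project $t$ with $g_t(W)>(1+\eta)b\,q(t)$. The final set has the required properties. An added project has a supporter, so the term $j=1$ gives $g_t(W)\ge1/m$. Each addition therefore increases $\Phi$ by at least $\frac{\eta}{(1+\eta)m}$. The score starts at $0$ and never exceeds $nrH(m)$, and there are no more deletions than additions. This bounds the number of steps.
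\end{proof}

The choice of the weights $\beta_j$ is explained by the following inequality.

\begin{lemma}\label{lem:cs}
For every $k\le r$ and all $Y_1,\dots,Y_k>0$,
\[
\sum_{j\le k}\frac{\beta_j}{Y_j}\ \ge\ \frac{c_k}{\sum_{j\le k}(c_j-c_{j-1})Y_j}.
\]
Equality holds when $Y_j=1/(\sqrt{c_j}+\sqrt{c_{j-1}})$ for all $j$.
\end{lemma}

\begin{proof}
We have $\beta_j(c_j-c_{j-1})=(\sqrt{c_j}-\sqrt{c_{j-1}})^2$. By Cauchy--Schwarz,
\[
\Bigl(\sum_{j\le k}\frac{\beta_j}{Y_j}\Bigr)\Bigl(\sum_{j\le k}(c_j-c_{j-1})Y_j\Bigr)\ge\Bigl(\sum_{j\le k}\bigl(\sqrt{c_j}-\sqrt{c_{j-1}}\bigr)\Bigr)^2=c_k.
\]
For the stated values of $Y_j$, both factors on the left equal $\sqrt{c_k}$.
\end{proof}

We can now prove the guarantee of the rule.

\begin{theorem}\label{thm:lpav}
Let $W$ be an outcome of Layered PAV. Then $W$ is feasible. Moreover, for every $T$-cohesive group $V$, every $t\in T\setminus W$, and all DNS functions $(\sigma_i)_{i\in V}$,
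\begin{equation}\label{eq:main}
\frac1{|V|}\sum_{i\in V}\frac{\sigma_i(W_i\cup\{t\})}{\sigma_i(T)}\ \ge\ \frac1{\kappa_C}.
\end{equation}
In particular, $W$ has proportionality degree $(\kappa_C,1)$ for the family of DNS functions.

For rational data and $0<\eps\le1$, a feasible outcome with the same guarantees, with $(1+\eps)\kappa_C$ in place of $\kappa_C$, can be computed in time polynomial in the input and $1/\eps$.
\end{theorem}

\begin{proof}
We first bound the demand for each unfunded project, and then deduce~\eqref{eq:main}.

\medskip\noindent\emph{Demand for unfunded projects.}
For $t\notin W$ of cost $c_k$ and $i\in N_t$, let
\[
e_i(t)=\sum_{w\in W_i\cup\{t\}}\min\Bigl\{1,\frac{\cost(w)}{c_k}\Bigr\}=\frac1{c_k}\sum_{j\le k}(c_j-c_{j-1})\bigl(n_{ij}(W)+1\bigr).
\]
Lemma~\ref{lem:cs} gives $1/e_i(t)\le\sum_{j\le k}\beta_j/(n_{ij}(W)+1)$. By Lemma~\ref{lem:local}(a), the outcome is feasible and
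\begin{equation}\label{eq:cert}
\sum_{i\in N_t}\frac1{e_i(t)}\le K\,q(t)\qquad\text{for all }t\notin W,
\end{equation}
where $K=\kappa_C$. For the algorithm, choose rational weights $b_j\le1$ with $\beta_j\le b_j\le\beta_j+\eps/(3r)$, and apply Lemma~\ref{lem:local}(b) with $\eta=\eps/3$. Since $(1+\eps/3)^2\le1+\eps$, the output satisfies~\eqref{eq:cert} with $K=(1+\eps)\kappa_C$. It remains to show that~\eqref{eq:cert}, for any $K\ge\kappa_C$, implies~\eqref{eq:main} with right-hand side $1/K$.

\medskip\noindent\emph{Satisfaction of a cohesive group.}
DNS functions are nondecreasing, so we may assume that $t$ is a cheapest project in $T\setminus W$. Let $c=\cost(t)$, $L=\cost(T)/c$ and $x_i=e_i(t)/L$. Cohesiveness gives $q(t)=q(T)/L\le|V|/L$, and so~\eqref{eq:cert} yields
\begin{equation}\label{eq:harm}
\frac1{|V|}\sum_{i\in V}\frac1{x_i}\le K.
\end{equation}

Fix $i\in V$, and rescale $\sigma_i$ so that $\sigma_i(c)=1$. Let $T'$ be the set of projects in $T$ that cost less than $c$. By the choice of $t$, we have $T'\subseteq W_i$. Put
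\[
E=\sum_{w\in T'}\Bigl(\sigma_i(w)-\frac{\cost(w)}c\Bigr).
\]
By~\eqref{eq:dns}, we have $E\ge0$ and $\sigma_i(W_i\cup\{t\})\ge E+e_i(t)$. Each $w\in T\setminus T'$ satisfies $\sigma_i(w)\le\cost(w)/c$, and each $w\in T'$ satisfies $\sigma_i(w)\le1\le\cost(w)/c_1$. Therefore
\[
\sigma_i(T)\le E+L=\sigma_i(T')+\frac{\cost(T\setminus T')}{c}\le\frac{\cost(T)}{c_1}\le RL.
\]
It follows that $\mu=L/(E+L)$ lies in $[1/R,1]$, and that
\[
\frac{\sigma_i(W_i\cup\{t\})}{\sigma_i(T)}\ge\frac{E+e_i(t)}{E+L}=1-\mu+\mu x_i .
\]
By the AM--GM inequality,
\[
1-\mu+\mu x_i+\frac1{K^2x_i}\ \ge\ 1-\mu+\frac{2\sqrt\mu}K=\frac2K+(1-\sqrt\mu)\Bigl(1+\sqrt\mu-\frac2K\Bigr)\ \ge\ \frac2K .
\]
The last step uses $\sqrt\mu\ge R^{-1/2}$ and the lower bound in~\eqref{eq:range}. Thus the term of voter $i$ in~\eqref{eq:main} is at least $2/K-1/(K^2x_i)$. Averaging over $V$ and applying~\eqref{eq:harm} gives the bound $1/K$.

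For the statement about the degree, take all $\sigma_i$ equal. If $T\subseteq W$, every member of $V$ has satisfaction at least $\sigma(T)$. Otherwise~\eqref{eq:main} applies.
\end{proof}

The guarantee is preserved when $W$ is extended to exhaust the budget.

If counting is the only measure of interest, the first layer suffices. Apply Lemma~\ref{lem:local}(a) with weights $(1,0,\dots,0)$. For a $T$-cohesive group $V$ and $t\in T\setminus W$, we obtain $\sum_{i\in V}1/(|W_i|+1)\le q(t)$. Cauchy--Schwarz then gives
\[
\avg_W^{\card}(V)\ge\frac{\cost(T)}{\max_{t\in T}\cost(t)}-1,
\]
which also holds when $T\subseteq W$. This meets the upper bound for all rules stated by \citet{fgk2026}, and refutes their conjecture. The same inequality can be read off from the payment system of \citet{skowron2026b}.

We turn to the matching upper bound on the degree. We first identify $\kappa_C$ with the quantity in~\eqref{eq:kappa}.

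\begin{lemma}\label{lem:dns}
The family of DNS functions satisfies $\kappa(\DNS)=\kappa_C$.
\end{lemma}

\begin{proof}
Let $y\in\mathbb R_{>0}^r$ and $Y_j=\sum_{l\ge j}y_l$. By~\eqref{eq:dns}, every DNS function satisfies
\[
\frac{\sigma(y)}{\sigma(c_k)}\ge\sum_ly_l\min\Bigl\{1,\frac{c_l}{c_k}\Bigr\}=\frac1{c_k}\sum_{j\le k}(c_j-c_{j-1})Y_j,
\]
with equality for the DNS function $\sigma(c)=\min\{c,c_k\}$. By Lemma~\ref{lem:cs},
\[
\sum_ky_k\sup_{\sigma\in\DNS}\frac{\sigma(c_k)}{\sigma(y)}\le\sum_ky_k\sum_{j\le k}\frac{\beta_j}{Y_j}=\sum_j\beta_j .
\]
The sequence $Y_j=1/(\sqrt{c_j}+\sqrt{c_{j-1}})$ is positive and strictly decreasing, so it comes from a positive vector $y$. For this vector, equality holds.
\end{proof}

The next theorem applies to every family.

\begin{theorem}\label{thm:hard}
Let $\Sigma$ be a nonempty family of satisfaction functions on $C$, let $0<\lambda<\kappa(\Sigma)$, and let $\Delta\ge0$. There is an instance with costs in $C$ in which no feasible outcome satisfies $(\lambda,\Delta)$-EJR for $\Sigma$.
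\end{theorem}

\begin{proof}
By~\eqref{eq:kappa}, there are $y\in\mathbb R^r_{>0}$ and $\varphi_1,\dots,\varphi_r\in\Sigma$ such that the matrix $M_{jk}=\varphi_j(c_k)/\varphi_j(c_j)$ satisfies
\[
S:=\sum_j\frac{y_j}{(My)_j}>\lambda .
\]
Put $\omega_j=y_j/(My)_j^2$ and $v_k=\sum_j\omega_jM_{jk}$. Then $\sum_j\sqrt{\omega_jy_j}=S$, and also $\sum_ky_kv_k=\sum_j\omega_j(My)_j=S$. Cauchy--Schwarz gives $S^2\le\bigl(\sum_j\omega_j/v_j\bigr)\bigl(\sum_jy_jv_j\bigr)$, that is,
\begin{equation}\label{eq:dual}
\sum_j\frac{\omega_j}{v_j}\ge S.
\end{equation}

\medskip\noindent\emph{The instance.}
Choose $\delta\in(0,1)$ so that $\rho=(1+\delta)^2/(1-\delta)$ satisfies $\lambda\rho<S$. Choose $P$ and $L$ large enough that the integers $s_j=\lceil Pc_j/v_j\rceil$ and $\ell_j=\lfloor L/v_j\rfloor$ satisfy, for all $j$,
\begin{equation}\label{eq:choice}
s_j\le(1+\delta)\frac{Pc_j}{v_j},\qquad
\ell_j\ge(1-\delta)\frac L{v_j},\qquad
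\frac{\Delta\bar\varphi_j}{\varphi_j(c_j)}<\Bigl(\frac1\lambda-\frac\rho S\Bigr)\ell_j .
\end{equation}
Take $n\ge\frac{1+\delta}\delta\max_js_j$ voters and the budget $B=nL/P$. For every $j$ and every group $V$ of $s_j$ voters, create a set $T_{j,V}$ of $\ell_j$ new projects of cost $c_j$, approved exactly by $V$. Since $\ell_jc_j\le s_jL/P=s_jB/n$, the group $V$ is $T_{j,V}$-cohesive.

\medskip\noindent\emph{A poorly served group.}
Let $W$ be feasible, with $a_k$ projects of cost $c_k$. Each of these projects has $s_k$ supporters. Using~\eqref{eq:choice}, feasibility and~\eqref{eq:dual}, we get
\[
\sum_j\omega_j\cdot\frac1n\sum_{i\in N}\frac{\varphi_j(W_i)}{\varphi_j(c_j)}
=\frac1n\sum_ka_ks_kv_k
\le(1+\delta)L
\le\frac{1+\delta}{1-\delta}\sum_j\omega_j\frac{\ell_j}S .
\]
Hence, for some $j$, the mean of $\varphi_j(W_i)/\varphi_j(c_j)$ over all voters is at most $\frac{1+\delta}{1-\delta}\ell_j/S$. By Markov's inequality, this quantity is at most $\rho\ell_j/S$ for at least $n\delta/(1+\delta)\ge s_j$ voters. Let $V$ consist of $s_j$ of them. By the last condition in~\eqref{eq:choice}, every $i\in V$ has
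\[
\varphi_j(W_i)+\Delta\bar\varphi_j<\frac{\ell_j\,\varphi_j(c_j)}\lambda=\frac{\varphi_j(T_{j,V})}{\lambda}.
\]
So $W$ violates $(\lambda,\Delta)$-EJR.
\end{proof}

Combining Theorems~\ref{thm:lpav} and~\ref{thm:hard} with Lemma~\ref{lem:dns} gives the optimality of the rule.

\begin{corollary}\label{cor:opt}
Fix any cost set $C$. For the family of DNS functions, Layered PAV has proportionality degree $(\kappa_C,1)$ on all instances with costs in $C$. No rule has degree $(\lambda,\Delta)$ on all these instances for any $\lambda<\kappa_C$ and any $\Delta$.
\end{corollary}

\section{Proportionality Degree for an Arbitrary Family}\label{sec:general}
We now show that Theorem~\ref{thm:hard} is tight for every family, and for the core as well as the degree. The construction has three steps. We find a fractional outcome by a fixed-point argument, round it at random, and spend a small reserve on the voters for whom the rounding went badly.

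Fix a family $\Sigma$ and a number $K\ge\kappa(\Sigma)$. We discard projects that nobody approves, which does not affect any of the three properties. For $z\in[0,1]^{\proj}$ and $i\in N$, define $y^i\in\mathbb R^r_{>0}$ by
\[
y^i_j=1+\sum_{t\in A_i:\ \cost(t)=c_j}z_t .
\]
For each project $t$, define the following functions of $z$:
\[
h_{it}=\inf_{\sigma\in\Sigma}\frac{\sigma(y^i)}{\sigma(t)},\qquad
G_t=\frac{K\,q(t)}{\sum_{i\in N_t}1/h_{it}},\qquad
d_t=\max\{0,1-G_t\},\qquad x_t=z_t+d_t .
\]
The vector $x$ will be the fractional outcome. One can think of $1/(Kh_{it})$ as the price that voter $i$ offers for $t$. When the offers exceed the quota, the project is sold at the discount $d_t$.

Each $h_{it}$ is at least $1$. It is concave in $y^i$ on the open positive orthant, being an infimum of linear functions, and hence it is continuous. So $G_t$ is positive and continuous in $z$.

\begin{lemma}\label{lem:fix}
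The function $F(z)=\max\bigl\{\max_tx_t,\ \frac1n\sum_tq(t)x_t\bigr\}$ is convex on $[0,1]^{\proj}$, and its minimum is at most $1$.
\end{lemma}

\begin{proof}
The map $(h_i)_i\mapsto1/\sum_i(1/h_i)$ is concave and nondecreasing on the positive orthant. Thus $G_t$ is concave in $z$, and $x_t$ and $F$ are convex.

By Brouwer's theorem, the continuous map
\[
z\ \longmapsto\ \Bigl(\min\bigl\{1,\ G_t,\ \max\{0,\,z_t+1-G_t\}\bigr\}\Bigr)_{t\in\proj}
\]
has a fixed point $z$ in $[0,1]^\proj$. At this point, each project is in one of three cases:
\begin{itemize}
\item[-] $G_t>1$, and then $z_t=x_t=0$;
\item[-] $G_t=1$, and then $x_t=z_t$;
\item[-] $G_t<1$, and then $z_t=G_t$ and $x_t=1$.
\end{itemize}
In each case, $x_t\le1$ and $x_t=z_t/G_t$. Therefore
\[
\sum_tq(t)x_t=\frac1K\sum_{i\in N}\sum_{t\in A_i}\frac{z_t}{h_{it}}
\le\frac1K\sum_{i\in N}\sum_jy^i_j\sup_{\sigma\in\Sigma}\frac{\sigma(c_j)}{\sigma(y^i)}\le n.\qedhere
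\]
\end{proof}

The next lemma shows that $x$ is proportional for every choice of $z$.

\begin{lemma}\label{lem:frac}
Let $z\in[0,1]^\proj$, $V\subseteq N$ and $T\subseteq\proj$, and let $\sigma_i\in\Sigma$ for $i\in V$. Put
\[
\tau_i=\sigma_i(T\cap A_i),\qquad
D_i=\sum_{t\in T\cap A_i}d_t\,\sigma_i(t),\qquad
X_i=\sum_{t\in A_i}x_t\,\sigma_i(t)+\sum_j\sigma_i(c_j).
\]
Then $0\le D_i\le\tau_i$, $D_i<X_i$, and
\[
\sum_{i\in V}\frac{\tau_i-D_i}{X_i-D_i}\le K\,q(T).
\]
\end{lemma}

\begin{proof}
Since $0\le d_t\le1$, we have $0\le D_i\le\tau_i$. Moreover,
\[
X_i=\sigma_i(y^i)+\sum_{t\in A_i}d_t\,\sigma_i(t)\ge\sigma_i(y^i)+D_i .
\]
The term of voter $i$ is therefore at most
\[
\sum_{t\in T\cap A_i}(1-d_t)\frac{\sigma_i(t)}{\sigma_i(y^i)}\le\sum_{t\in T\cap A_i}\frac{1-d_t}{h_{it}} .
\]
The sum over $V$ is at most $\sum_{t\in T}(1-d_t)Kq(t)/G_t$. The claim follows because $1-d_t\le G_t$.
\end{proof}

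\begin{theorem}\label{thm:general}
For every $r$ and $0<\eps\le1$, there is a number $\Delta=O(\frac r\eps\log\frac{2r}\eps)$ with the following property. Let $C$ be any set of $r$ costs, let $\Sigma$ be any nonempty family of satisfaction functions on $C$, and put $\lambda=(1+\eps)\kappa(\Sigma)$. Then every instance with costs in $C$ has a feasible outcome that, for $\Sigma$, has proportionality degree $(\lambda,\Delta)$ and is in the $(\lambda,\Delta)$-core.

For fixed $C$ and $\eps$, a fixed finite family $\Sigma$, and rational data, such an outcome can be computed in expected polynomial time.
\end{theorem}

\begin{proof}
Let $\delta=\eps/20$ and $\theta=1-4\delta$, and choose a rational $K$ with $\kappa(\Sigma)\le K\le(1+\delta)\kappa(\Sigma)$. Since $\theta(1-\delta)^2/(1+\delta)^2\ge1-8\delta\ge1/(1+\eps)$, we have
\begin{equation}\label{eq:param}
\lambda\ge\frac{(1+\delta)K}{\theta(1-\delta)^2}.
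\end{equation}
Set $\Delta_0=\lceil\delta^{-1}\ln(2r^2\delta^{-4})\rceil$ and $\Delta=r(\Delta_0+1)$. By Lemma~\ref{lem:fix}, we can fix $z$ with $F(z)\le1+\delta$.

\medskip\noindent\emph{Rounding.}
Form a set $Q_0$ by including each project $t$ independently with probability $\frac{1-2\delta}{1+\delta}x_t$. Its expected cost is at most $(1-2\delta)B$. Let $Z_{ij}$ be the number of projects of cost $c_j$ in $Q_0\cap A_i$, and let $\mu_{ij}$ be its mean. Call voter $i$ \emph{lucky} if
\[
Z_{ij}\ge(1-\delta)\mu_{ij}-\Delta_0\qquad\text{for all }j,
\]
and let $U$ be the set of the other voters. Independence gives
\[
\mathbb E\,e^{-\delta Z_{ij}}\le e^{-(1-e^{-\delta})\mu_{ij}}\le e^{-\delta(1-\delta)\mu_{ij}} .
\]
By Markov's inequality, each of the $r$ conditions fails with probability at most $e^{-\delta\Delta_0}$. Hence $\mathbb E|U|\le nre^{-\delta\Delta_0}\le n\delta^4/(2r)$.

\medskip\noindent\emph{Compensation.}
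Suppose that $U\ne\emptyset$. For each $j$, consider the instance with voters $U$, the projects of cost $c_j$, and budget $2\delta^{-3}|U|B/n$. The quota of a project $t$ in this instance is $\delta^3q(t)/2$. Apply Lemma~\ref{lem:local} with a single layer, using part (a) for existence or part (b) with $\eta=1$ for computation. We obtain a set $Q_j$ within this budget such that every project $t\notin Q_j$ of cost $c_j$ satisfies
\begin{equation}\label{eq:repair}
\sum_{i\in U\cap N_t}\frac1{|Q_j\cap A_i|+1}\le\delta^3q(t).
\end{equation}
If $U=\emptyset$, let $Q_j=\emptyset$. Put $W=Q_0\cup Q_1\cup\dots\cup Q_r$. Then
\[
\mathbb E\cost(W)\le(1-2\delta)B+2r\delta^{-3}\frac Bn\,\mathbb E|U|\le(1-\delta)B,
\]
so $W$ is feasible with probability at least $\delta$. We show that \emph{every} realization of $W$ has the two proportionality properties.

\medskip\noindent\emph{Two inequalities.}
Fix a nonempty $V$, a set $T$ with $q(T)\le|V|$, and functions $\sigma_i\in\Sigma$. We use the notation of Lemma~\ref{lem:frac}, and write
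\[
u_i=\sigma_i(W_i)+\Delta\bar\sigma_i,\qquad V_0=V\setminus U,\qquad V_1=V\cap U .
\]
Since $(1-\delta)(1-2\delta)/(1+\delta)\ge\theta$, every lucky voter has $\sigma_i(W_i)\ge\theta\sum_{t\in A_i}x_t\sigma_i(t)-r\Delta_0\bar\sigma_i$. Together with Lemma~\ref{lem:frac}, this gives
\begin{equation}\label{eq:lucky}
u_i\ge\theta X_i\ \text{ for all }i\in V_0,\qquad\text{and}\qquad\sum_{i\in V_0}\frac{\tau_i-D_i}{X_i-D_i}\le K|V|.
\end{equation}
For a project $t$ of cost $c_j$, every voter in $V$ has $u_i\ge\sigma_i(t)(|Q_j\cap A_i|+1)$. Summing~\eqref{eq:repair} over $t\in T\setminus W$ therefore gives
\begin{equation}\label{eq:unlucky}
\sum_{i\in V_1}\frac{\sigma_i\bigl((T\cap A_i)\setminus W\bigr)}{u_i}\le\delta^3|V|.
\end{equation}

\medskip\noindent\emph{The core.}
Suppose that $\tau_i>\lambda u_i$ for all $i\in V$. For $i\in V_0$, inequalities~\eqref{eq:param} and~\eqref{eq:lucky} give $\tau_i>(1+\delta)KX_i\ge X_i$. Hence
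\[
\frac{\tau_i-D_i}{X_i-D_i}\ge\frac{\tau_i}{X_i}>(1+\delta)K,
\]
and so $|V_0|\le|V|/(1+\delta)$. For $i\in V_1$, we have $\sigma_i((T\cap A_i)\setminus W)\ge\tau_i-u_i>\delta u_i$. So~\eqref{eq:unlucky} gives $|V_1|\le\delta^2|V|$. This is a contradiction, because $1/(1+\delta)+\delta^2<1$.

\medskip\noindent\emph{The degree.}
Now let $V$ be $T$-cohesive, with $T$ nonempty, and let all $\sigma_i$ equal $\sigma$. Then $\tau_i=\tau$ and $D_i=D$ do not depend on $i$. We must show that $\sum_{i\in V}u_i\ge|V|\tau/\lambda$. There are three cases.
\begin{itemize}
\item[-] Suppose that $|V_1|\le\delta|V|$. By~\eqref{eq:lucky} and Cauchy--Schwarz,
\[
\sum_{i\in V_0}X_i\ge|V_0|D+\frac{|V_0|^2(\tau-D)}{K|V|}\ge\frac{|V_0|^2\tau}{K|V|}\ge\frac{(1-\delta)^2|V|\tau}K .
\]
The middle step uses $|V_0|\le K|V|$. The claim follows from $u_i\ge\theta X_i$ and~\eqref{eq:param}.
\item[-] Suppose that $\sigma(T\setminus W)\le\delta\tau$. Then every $i\in V$ has $u_i\ge(1-\delta)\tau\ge\tau/\lambda$.
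\item[-] Otherwise, $|V_1|>\delta|V|$, and~\eqref{eq:unlucky} gives $\sum_{i\in V_1}1/u_i\le\delta^2|V|/\tau$. By Cauchy--Schwarz, $\sum_{i\in V_1}u_i\ge|V_1|^2\tau/(\delta^2|V|)\ge|V|\tau$.
\end{itemize}

\medskip\noindent\emph{Computation.}
We may assume that $\eps$ is rational. For finite $\Sigma$, the value and a subgradient of the convex function $F$ can be computed exactly in polynomial time at any rational point. Moreover, $0\le F\le2+2q(\proj)/n$. The ellipsoid method \citep{gls1988} therefore finds $z$ with $F(z)\le1+\delta$ in polynomial time. We then repeat the rounding and the compensation until $W$ is feasible, which takes at most $1/\delta$ trials in expectation.
\end{proof}

Theorems~\ref{thm:hard} and~\ref{thm:general} together give the characterization.

\begin{corollary}
Fix $C$ and $\Sigma$. For each of the proportionality degree, EJR and the core, $\kappa(\Sigma)$ is the infimum of the factors $\lambda$ that can be guaranteed, with some fixed slack $\Delta$, on all instances with costs in $C$.
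\end{corollary}

\section{Evaluation for Standard Families and Rules}
We first derive the remaining entries of Table~\ref{tab}. The value $1$ for a single function is immediate from~\eqref{eq:kappa}.

\begin{proposition}\label{prop:values}
For every cost set $C$, the following hold.
\begin{enumerate}
\item[(a)] $\kappa(\{\card,\cost\})=2\sqrt R/(\sqrt R+1)$.
\item[(b)] The family of powers $c\mapsto c^p$ with $p\in[0,1]$ has $\kappa\le1+\frac12\sqrt{\ln R}$.
\item[(c)] The family of all nondecreasing satisfaction functions has $\kappa=r$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $y\in\mathbb R^r_{>0}$, let $f_j(p)=y_jc_j^p/\sum_ky_kc_k^p$. For each $p$, this is a probability distribution on the indices $j$.

(a) Let $J=\{j:f_j(1)>f_j(0)\}$ and $a=\sum_{j\in J}f_j(0)$. Then $\sum_{j\in J}f_j(1)\le Ra/(Ra+1-a)$. So the sum in~\eqref{eq:kappa} is at most
\[
1+\frac{Ra}{Ra+1-a}-a .
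\]
This expression is maximized at $a=1/(\sqrt R+1)$, where it equals $2\sqrt R/(\sqrt R+1)$. For $r\ge2$, the value is approached by taking $y_1=\sqrt R$ and $y_r=1$, and letting all other entries tend to $0$. The case $r=1$ is trivial.

(b) Let $\psi(p)$ be the mean of $\ln c_j$ under the distribution $f(p)$. Then $f_j'=f_j\cdot(\ln c_j-\psi)$, and $\psi'(p)$ is the variance of $\ln c_j$. It follows that $\sum_j\max\{f_j',0\}=\frac12\sum_j|f_j'|\le\frac12\sqrt{\psi'}$. Hence
\[
\sum_j\max_pf_j(p)\le1+\frac12\int_0^1\sqrt{\psi'(p)}\,dp\le1+\frac12\sqrt{\psi(1)-\psi(0)}\le1+\frac12\sqrt{\ln R}.
\]

(c) Take functions that equal $1$ on costs at least $c_j$ and tend to $0$ on smaller costs. They show that the $j$th term of~\eqref{eq:kappa} is at least $y_j/\sum_{k\ge j}y_k$. With $y_j=a^j$ and $a\to0$, every term tends to $1$.
\end{proof}

Next we compare with the rules in common use. The rule $\mes[\sigma]$ gives each voter $B/n$. It repeatedly buys the project whose supporters can pay for it with the smallest maximum payment per unit of $\sigma$ \citep{peters2021,brill2023}. Under Phragm\'en's rule, voters earn money at the same constant rate. A project is bought as soon as its supporters hold its cost, and the rule stops before exceeding the budget \citep{los2022}.

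\begin{proposition}\label{prop:rules}
Let $C=\{1,R\}$ for an integer $R\ge3$. Suppose that a rule has proportionality degree $(\lambda,\Delta)$ for $\{\card,\cost\}$ on all instances with costs in $C$. If the rule is $\mes[\card]$ or Phragm\'en's rule, then $\lambda\ge R-1$. If it is $\mes[\cost]$, then $\lambda\ge R/2$. The same holds if leftover budget is spent on further projects.
\end{proposition}

\begin{proof}
Let $L$ be a multiple of $R$, and let $B=nL$. Each voter approves $L$ private projects of cost $1$. In addition, all voters approve $nL/R$ common projects of cost $R$. Each voter alone is cohesive for her private projects, and $N$ is cohesive for the common projects.

Take $n=R-1$. A common project requires some voter to pay more than $1$, so $\mes[\card]$ spends the whole budget on private projects. Phragm\'en's rule does the same, since the voters never hold more than $R-1$ in total. Every voter has cost satisfaction $L$, whereas the common projects cost $(R-1)L$.

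Now take $n=2$. The payment per unit of cost is $1/2$ for a common project and $1$ for a private one. So $\mes[\cost]$ spends the whole budget on common projects. Each voter receives $2L/R$ projects, whereas she can afford $L$ private ones.

Letting $L\to\infty$ proves both bounds.
\end{proof}

For the same cost sets, Layered PAV has slack $1$ and a factor below $2$, for every $R$.

\section{Conclusion and Future Work}
We determined the optimal proportionality factor when an additive, cost-dependent satisfaction function is only known to belong to a given family. For the family of DNS functions, a weighted sum of PAV scores attains this factor up to one project, for every set of costs.

Several questions remain. We do not know whether the slack in Theorem~\ref{thm:general} can be made independent of $r$, or whether the factor $\kappa_C$ is attainable up to one project for the DNS core. Our polynomial-time version of Layered PAV loses a factor $1+\eps$, which may be avoidable. Finally, our results concern the worst case, and the instances of Theorem~\ref{thm:hard} have very many projects. It would be useful to measure the simultaneous degree of these rules on real elections.

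\begin{thebibliography}{99}

\bibitem[Aziz et~al., 2018]{aziz2018}
Aziz, H., Elkind, E., Huang, S., Lackner, M., S\'anchez-Fern\'andez, L., and Skowron, P. (2018). On the complexity of extended and proportional justified representation. In \emph{AAAI}, pages 902--909.

\bibitem[Becker et~al., 2026]{becker2026}
Becker, P., Greger, M., and Peters, D. (2026). Existence of the core in approval-based committee elections. arXiv:2609.11912.

\bibitem[Brill et~al., 2023]{brill2023}
Brill, M., Forster, S., Lackner, M., Maly, J., and Peters, J. (2023). Proportionality in approval-based participatory budgeting. In \emph{AAAI}, pages 5524--5531.

\bibitem[Ebadian et~al., 2022]{ebadian2022}
Ebadian, S., Kahng, A., Peters, D., and Shah, N. (2022). Optimized distortion and proportional fairness in voting. arXiv:2205.15760.

\bibitem[Fain et~al., 2016]{fain2016}
Fain, B., Goel, A., and Munagala, K. (2016). The core of the participatory budgeting problem. In \emph{WINE}, pages 384--399.

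\bibitem[Filos-Ratsikas et~al., 2026]{fgk2026}
Filos-Ratsikas, A., Gogulapati, S., and Kalantzis, G. (2026). Proportionality degree in participatory budgeting. arXiv:2603.09660.

\bibitem[Flanigan et~al., 2026]{flanigan2026}
Flanigan, B., Maly, J., Nardi, O., and Schmidt, F. (2026). The cost-sensitivity of participatory budgeting rules. arXiv:2612.28894.

\bibitem[Goel et~al., 2026]{goel2026}
Goel, A., Jiang, Z., and Zhou, C. (2026). Nash core in multiwinner election. arXiv:2609.00486.

\bibitem[Gr\"otschel et~al., 1988]{gls1988}
Gr\"otschel, M., Lov\'asz, L., and Schrijver, A. (1988). \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.

\bibitem[Jiang et~al., 2020]{jiang2020}
Jiang, Z., Munagala, K., and Wang, K. (2020). Approximately stable committee selection. In \emph{STOC}.

\bibitem[Kroer and Peters, 2025]{kroer2025}
Kroer, C. and Peters, D. (2025). Computing Lindahl equilibrium for public goods with and without funding caps. arXiv:2503.16414.

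\bibitem[Langberg and Schulman, 2010]{langberg2010}
Langberg, M. and Schulman, L.~J. (2010). Universal $\eps$-approximators for integrals. In \emph{SODA}.

\bibitem[Leinster and Willerton, 2013]{leinster2013}
Leinster, T. and Willerton, S. (2013). On the asymptotic magnitude of subsets of Euclidean space. \emph{Geometriae Dedicata}, 164:287--310.

\bibitem[Los et~al., 2022]{los2022}
Los, M., Christoff, Z., and Grossi, D. (2022). Proportional budget allocations: Towards a systematization. In \emph{IJCAI}, pages 398--404.

\bibitem[Munagala et~al., 2022]{munagala2022}
Munagala, K., Shen, Y., Wang, K., and Wang, Z. (2022). Approximate core for committee selection via multilinear extension and market clearing. In \emph{SODA}.

\bibitem[Peters et~al., 2021]{peters2021}
Peters, D., Pierczy\'nski, G., and Skowron, P. (2021). Proportional participatory budgeting with additive utilities. In \emph{NeurIPS}, pages 12726--12737.

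\bibitem[Shtarkov, 1987]{shtarkov1987}
Shtarkov, Y.~M. (1987). Universal sequential coding of single messages. \emph{Problems of Information Transmission}, 23(3).

\bibitem[Skowron, 2021]{skowron2021}
Skowron, P. (2021). Proportionality degree of multiwinner rules. In \emph{EC}, pages 820--840.

\bibitem[Skowron, 2026a]{skowron2026a}
Skowron, P. (2026a). A general theory of proportionality with additive utilities. arXiv:2602.08504.

\bibitem[Skowron, 2026b]{skowron2026b}
Skowron, P. (2026b). Core up-to-one for participatory budgeting with additive utilities. arXiv:2609.15928.

\bibitem[Talmon and Faliszewski, 2019]{talmon2019}
Talmon, N. and Faliszewski, P. (2019). A framework for approval-based budgeting methods. In \emph{AAAI}, pages 2181--2188.

\bibitem[Thiele, 1895]{thiele1895}
Thiele, T.~N. (1895). Om flerfoldsvalg. \emph{Oversigt over det Kongelige Danske Videnskabernes Selskabs Forhandlinger}, pages 415--441.

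\end{thebibliography}
\end{document}
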